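\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xs}{x^\star}
\newcommand{\ws}{\omega^\star}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\bf Quantized feedback linearization attains the optimal\\ superexponential rate in nonsmooth constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discrete-time controllers for linearly constrained composite convex problems that use one gradient and one proximal evaluation per step. A recent theorem of Cerone et al.\ gives global exponential convergence to an equilibrium, which we show need not be the minimizer. We design a deterministic controller, based on feedback linearization and quantization, that converges to the minimizer from every initial condition. In the strongly convex case, convergence is exponential whenever a Lagrange multiplier exists. Our main result is that, for every smooth convex cost, every convex nonsmooth term, and almost every linear cost and right-hand side for which a primal--dual solution exists, the error after $k$ steps is $k^{-(1/2-o(1))k}$ or smaller. No strong convexity, semismoothness, or error bound is assumed. We also prove that no deterministic or randomized method improves the exponent $1/2$.
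\end{abstract}

\section{Introduction}\label{sec:IN}
Many estimation and control tasks require minimizing the sum of a smooth function $f$ and a nonsmooth convex function $g$ under $m$ linear equations in $n$ unknowns. The proximal operator of $g$ and the projection onto the equations are often easy to compute separately, but not jointly. The basic question is how fast a method that only has these separate operations can converge.

Controlled multipliers optimization~\cite{cmo} treats the design of such methods as an output regulation problem. In this framework, Cerone, Fosson, Pirrera, Re, and Regruto~\cite{cer26} derive a discrete-time algorithm by feedback linearization (FL). Their main result, \cite[Theorem~1]{cer26}, states that for strongly convex $f$ and any convex $g$ the closed loop has a globally exponentially stable equilibrium. That equilibrium, however, can differ from the minimizer; see Sec.~\ref{sec:FL}.

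Splitting methods such as~\cite{dy17} have the correct equilibria, and converge exponentially under additional regularity; see, e.g.,~\cite{con26,ding26}. Cutting-plane methods avoid such conditions at the price of a dimension-dependent rate~\cite{hks99,xu22}. The best bound of this type that we know is $O((m+\sqrt{m\kappa})\log(1/\varepsilon))$ steps for accuracy $\varepsilon$, where $\kappa$ is the condition number of $f$. It is proved in~\cite{fom26} for saddle-point problems that cover the case in which $g$ is the indicator of a bounded set. For typical data, \cite{roc23} proves linear convergence of the proximal point method in a generic sense, and~\cite{xio25} gives high-probability bounds for linear programs. All these guarantees need at least order $\log(1/\varepsilon)$ steps.

Superlinear convergence is known when the optimality equations are semismooth~\cite{qi93} or satisfy strengthened differentiability conditions at the solution~\cite{the19}. Rates of the form $k^{-k/2}$ are known for quasi-Newton methods on costs with a Lipschitz Hessian~\cite{rod22}, and~\cite{nrw95} obtains fast average-case rates for random smooth scalar equations. These results do not cover an arbitrary convex $g$, even generically. Indeed, every nondecreasing nonexpansive function on $\R$ is a proximal operator, and such a function can be nowhere semismooth and nowhere strictly differentiable.

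This paper determines the optimal rate for arbitrary convex $g$ and almost all data. We construct a controller whose estimates $x_k$ are feasible and satisfy
\begin{equation}\label{eq:main}
 \norm{x_k-\xs}\le\left(\frac{\log^4k}{\sqrt k}\right)^{k}\qquad\text{for all large }k,
\end{equation}
from every initial condition and for almost every linear cost and right-hand side (Theorem~\ref{th:generic}). We then show that no method can bring the base in~\eqref{eq:main} below $1/(\sqrt k\log^6k)$ (Theorem~\ref{th:lower}). The optimal number of steps is therefore $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$, with a leading constant independent of $n$, $m$, and $\kappa$.

On the exceptional null set of data, a classical safeguard preserves exponential convergence in the strongly convex case (Theorem~\ref{th:all}), and no deterministic method is superexponential for all data (Remark~\ref{rem:null}). Our bounds are asymptotic and count oracle calls in exact arithmetic. The index from which~\eqref{eq:main} holds depends on the instance and on the initial condition.

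\textbf{Outline.}~Sec.~\ref{sec:PS} states the problem and collects the tools we use. Sec.~\ref{sec:PA} presents the controller, its convergence analysis, and the lower bound. Sec.~\ref{sec:EX} discusses two examples, and Sec.~\ref{sec:CON} closes with open questions.

\textbf{Notation.}~$\norm{\cdot}$ is the Euclidean norm or the induced matrix norm, $e_1,\dots,e_n$ is the standard basis, and $\log$ is the natural logarithm. The successor of a discrete-time signal $\omega$ is $\omega^+$. ``Almost every'' refers to Lebesgue measure. Constants in $O(\cdot)$ may depend on the instance and the initial condition, but not on running indices.

\section{Problem statement and background}\label{sec:PS}
Given $f:\R^n\to\R$, $g:\R^n\to\R\cup\{+\infty\}$, and $C\in\R^{m\times n}$, we consider
\begin{equation}\label{eq:problem}
 \min_{x\in\R^n}\ f(x)+c^\top x+g(x)\qquad\text{s.t.}\quad Cx+d=0 .
\end{equation}
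We call $(c,d)\in\R^{n+m}$ the \emph{data}. Absorbing $c^\top x$ into $f$ gives the formulation of~\cite{cer26}.

\begin{assumption}\label{as:g}
The function $g$ is closed, proper, and convex.
\end{assumption}
\begin{assumption}\label{as:C}
The rows of $C$ are linearly independent.
\end{assumption}
\begin{assumption}\label{as:f}
The gradient of $f$ is $L_f$-Lipschitz, with $L_f>0$, and $f-\frac{m_f}{2}\norm{\cdot}^2$ is convex for some $m_f\ge0$.
\end{assumption}

The data are \emph{admissible} if there is a pair $(\xs,\lambda^\star)$ such that
\begin{equation}\label{eq:kkt}
 -\nabla f(\xs)-c-C^\top\lambda^\star\in\partial g(\xs),\qquad C\xs+d=0 .
\end{equation}
In that case $\xs$ solves~\eqref{eq:problem}. If $m_f>0$, convex duality shows that the data are admissible whenever $-d$ is interior to the convex set $C\,\mathrm{dom}\,g$. This covers almost every feasible $d$, and every $d$ when $g$ is real-valued.

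We write $C^\dagger=C^\top(CC^\top)^{-1}$, $Q=C^\dagger C$, and $P=I-Q$. Thus $P$ and $Q$ are the orthogonal projectors onto $\ker C$ and onto the range of $C^\top$.

\subsection{Proximal operators and Lipschitz maps}\label{sec:tools}
For $\mu>0$, the point $s=\prox_{\mu g}(\omega)$ is characterized by $\omega-s\in\mu\,\partial g(s)$. Let $\Delta$ denote the difference of a quantity between two values of $\omega$. We use the standard inequalities~\cite{bc17}
\begin{equation}\label{eq:standard}
 \ip{\Delta s}{\Delta\omega-\Delta s}\ge0,\qquad \norm{\Delta s}\le\norm{\Delta\omega},\qquad
 \ip{\Delta\nabla f(s)}{\Delta s}\ge\tfrac1{L_f}\norm{\Delta\nabla f(s)}^2 .
\end{equation}
We also need three facts on a Lipschitz map from $\R^n$ to $\R^n$~\cite{eg15}. It is differentiable almost everywhere. It sends null sets to null sets. By the area formula, the image of the set where its Jacobian exists and is singular is null.

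\subsection{Feedback linearization of the constraint}\label{sec:FL}
The controller in~\cite{cer26} regulates the output $Cx+d$. Its equilibria are the solutions of
\begin{equation}\label{eq:old}
 x=P\,\prox_{\mu g}\big(x-\mu\nabla f(x)-\mu c\big)-C^\dagger d .
\end{equation}
Take $f(x)=\frac12\norm{x}^2$ on $\R^2$, $g(x)=|x_1|$, $C=[1~~1]$, $c=0$, and $0<|d|\le1$. The minimizer is $\xs=(0,-d)$, with $\lambda^\star=d$. For any $\mu\in(0,2)$, consider instead $x=-\frac{d}{1+\mu}(\mu,1)$. The proximal step maps it to $(0,-\frac{1-\mu}{1+\mu}d)$, whose projection onto the constraint is again $x$. Hence $x$ solves~\eqref{eq:old}, and $x\ne\xs$.

The stability statement of~\cite[Theorem~1]{cer26} is unaffected, but the identification of equilibria with stationary points in~\cite[Corollary~1]{cer26} fails. We therefore regulate an output that measures stationarity as well as feasibility.

\section{Proposed approach}\label{sec:PA}
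Fix $\mu\in(0,2/L_f]$. Our state is the argument $\omega$ of the proximal operator. With $s=\prox_{\mu g}(\omega)$, define
\begin{equation}\label{eq:Phi}
 \Phi(\omega)\doteq Qs+P\big(\omega-s+\mu\nabla f(s)\big),\qquad
 b\doteq-C^\dagger d-\mu Pc,\qquad Y(\omega)\doteq\Phi(\omega)-b .
\end{equation}
The map $\Phi$ does not depend on the data, which enter only through the set point $b$. We consider the plant
\begin{equation}\label{eq:plant}
 \mathcal P:\qquad \omega^+=\omega+u,\qquad y=Y(\omega),\qquad x=s-y ,
\end{equation}
with input $u$, output $y$, and estimate $x$. Since $Qx=Qb=-C^\dagger d$, the estimate always satisfies $Cx+d=0$. A \emph{step} is one evaluation of $Y$, which costs one gradient and one proximal evaluation. The static feedback $u=-y$ gives the method of Davis and Yin~\cite{dy17}. The next lemma is essentially theirs; we include the short proof.

\begin{lemma}[Equilibria and passivity of $\mathcal P$]\label{lem:plant}
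Let Assumptions~\ref{as:g}--\ref{as:f} hold.
\begin{enumerate}
\item[(a)] $Y$ has a zero if and only if the data are admissible. If $Y(\ws)=0$, then $\xs=\prox_{\mu g}(\ws)$ solves~\eqref{eq:problem}.
\item[(b)] $\ip{\Delta Y}{\Delta\omega}\ge\frac12\norm{\Delta Y}^2$. In particular, $Y$ is monotone and $2$-Lipschitz.
\item[(c)] If $Y(\ws)=0$, then $\mu m_f\norm{s-\xs}^2\le3\norm{Y(\omega)}\norm{\omega-\ws}$ for every $\omega$.
\end{enumerate}
\end{lemma}

\textbf{Proof.}~The equation $QY(\omega)=0$ means $Cs+d=0$. The equation $PY(\omega)=0$ means $\omega-s=-\mu(\nabla f(s)+c+C^\top\lambda)$ for some $\lambda$. Together they give~\eqref{eq:kkt} for $(s,\lambda)$. Conversely, \eqref{eq:kkt} implies that $\xs-\mu(\nabla f(\xs)+c+C^\top\lambda^\star)$ is a zero of $Y$. This proves (a).

Set $\zeta=\Delta\omega-\Delta s$ and $p=\Delta\nabla f(s)$. Then $\Delta Y=Q\Delta s+P(\zeta+\mu p)$ and $\Delta\omega-\Delta Y=Q\zeta+P(\Delta s-\mu p)$. Taking the inner product and using $Q\Delta Y=Q\Delta s$, we get
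\begin{equation}\label{eq:identity}
 \ip{\Delta Y}{\Delta\omega-\Delta Y}=\ip{\Delta s}{\zeta}+\mu\ip{p}{\Delta s}-\mu\ip{p}{\Delta Y}.
\end{equation}
By~\eqref{eq:standard}, the right-hand side is at least $\frac{\mu}{L_f}\norm p^2-\mu\norm p\norm{\Delta Y}\ge-\frac{\mu L_f}{4}\norm{\Delta Y}^2$, which gives (b). Eq.~\eqref{eq:identity} also gives $\mu\ip{p}{\Delta s}\le\norm{\Delta Y}(\norm{\Delta\omega}+\mu\norm p)\le3\norm{\Delta Y}\norm{\Delta\omega}$. Since $\ip{p}{\Delta s}\ge m_f\norm{\Delta s}^2$, (c) follows. \eop

If $Y$ were affine with an invertible matrix $D$, the FL law $u=-D^{-1}y$ would yield $y^+=0$. Our controller estimates $D$ by finite differences and quantizes the state on the nested lattices
\begin{equation}\label{eq:lattice}
 \LL_j\doteq b+2^{-j}\Z^n,\qquad j\in\Z .
\end{equation}
Let $[\omega]_j$ be a point of $\LL_j$ nearest to $\omega$, so that $\norm{[\omega]_j-\omega}\le\frac{\sqrt n}{2}2^{-j}$.

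The controller evaluates $Y$ at an arbitrary initial point $\omega_0$ and then works in epochs $t=2,3,\dots$. It uses positive integers
\begin{equation}\label{eq:param}
 \ell_t=\lceil n\log t\rceil,\qquad N_t=n+2+\ell_t,\qquad q_t=\log_2\frac{\sqrt t}{\log^3t}+O(1).
\end{equation}
It stops if it finds a zero of $Y$. Epoch $t$ has four phases.
\begin{enumerate}
\item \emph{Reset.} Let $a_t$ be a point with the smallest output norm found so far. Set $\varrho_t=\norm{Y(a_t)}$, $j_t=\lfloor\log_2(1/\varrho_t)\rfloor$, and $z_0=[a_t]_{j_t}$. Note that $\varrho_t\le2^{-j_t}<2\varrho_t$.
\item \emph{Identification.} Form the matrix $D_t$ with columns $2^{j_t}\big(Y(z_0+2^{-j_t}e_i)-Y(z_0)\big)$. Set $G_t=D_t^{-1}$ if this inverse exists and has norm at most $t$. Otherwise set $G_t=I$.
\item \emph{Quantized FL.} Evaluate $Y$ at $z'=z_0-G_tY(z_0)$ and at
\begin{equation}\label{eq:loop}
 z_{i+1}=\big[z_i-G_tY(z_i)\big]_{j_t+(i+1)q_t},\qquad i=0,\dots,\ell_t-1 .
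\end{equation}
\item \emph{Safeguard.} If none of these $N_t$ evaluations has norm at most $2^{-N_t}\varrho_t$, perform the next $N_t$ steps of the backup method.
\end{enumerate}
The backup keeps its own state and runs in stages $p=0,1,\dots$. Stage $p$ starts from the cube with center $\omega_0$ and half-side $2^p$, and lasts $2^p$ steps. Each step evaluates $Y$ at the center $z$ of the largest ellipsoid inscribed in the current polytope, and intersects the polytope with $\{\omega:\ip{Y(z)}{\omega-z}\le0\}$.

We denote by $r_k$ the smallest output norm among the first $k$ evaluations, counting all phases. We denote by $x_k$ the estimate~\eqref{eq:plant} at a point where $r_k$ is attained. If the controller stops, $x_k$ is an exact solution from then on, so the proofs disregard this case.

\begin{remark}
Reusing one Jacobian for several steps goes back to Shamanskii~\cite{sha67}, and zooming quantizers appear in~\cite{bro00}. Safeguarding a fast local method by a global one is standard; see, e.g.,~\cite{the19}. The backup is the inscribed ellipsoid method, applied to fixed-point problems in~\cite{hks99}. The element specific to our design is that the lattices are anchored at $b$. This turns an integral estimate on $\Phi$ into a bound at the points actually visited (Lemma~\ref{lem:lattice}). Unlike the controller in~\cite{cer26}, ours is time-varying, stores an $n\times n$ matrix, and solves an auxiliary convex program in each backup step.
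\end{remark}

\subsection{Convergence analysis: all admissible data}
We first show that the safeguard gives global exponential convergence to a true solution. The argument is classical, and we do not optimize its dependence on the dimension.

\begin{theorem}\label{th:all}
Let Assumptions~\ref{as:g}--\ref{as:f} hold and let the data be admissible. For every $\omega_0$, we have $\limsup_k r_k^{1/k}\le e^{-1/(75n)}$. If $m_f>0$, then also $\limsup_k\norm{x_k-\xs}^{1/k}\le e^{-1/(150n)}$.
\end{theorem}

\textbf{Proof.}~Let $Y(\ws)=0$. Consider a backup stage $p$ whose cube contains the unit ball around $\ws$, and let $\varepsilon$ be the smallest output norm in that stage. By Lemma~\ref{lem:plant}(b), no cut removes a point within distance $\varepsilon/2$ of $\ws$. A cut through the center of the largest inscribed ellipsoid multiplies the volume of the largest inscribed ellipsoid by at most $0.85$~\cite{kha90}. Hence
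\[
 \min\{\varepsilon/2,1\}\le2^p\,0.85^{2^p/n}.
\]
After $i$ backup steps, the last completed stage has $i/4<2^p\le i$. The backup has therefore found an output of norm $O(i\,0.85^{i/(4n)})$.

At the end of an epoch, let $i$ be the sum of $N_t$ over the epochs that called the backup, and let $i'$ be the sum over the others. The number of evaluations is $k=1+2i+i'$, so $\max\{i,i'\}\ge(k-1)/3$. Moreover, $r_k\le2^{-i'}r_1$, and the backup has made $i$ steps. Since an epoch lasts $O(\log k)$ steps,
\[
 \limsup_k r_k^{1/k}\le\max\{2^{-1/3},\,0.85^{1/(12n)}\}\le e^{-1/(75n)} .
\]

To pass to $x_k$, we bound the state. Since $\norm{G_t}\le t$ and $Y$ is $2$-Lipschitz,
\[
 \norm{z_{i+1}-a_t}\le(1+2t)\norm{z_i-a_t}+(t+\sqrt n)\varrho_t .
\]
Thus phases 1--3 stay within $e^{O(\log^2t)}$ of $a_t$. Backup points stay within $O(k)$ of $\omega_0$. Summing over the epochs, the first $k$ points lie within $e^{O(\log^2k)}$ of $\ws$. If $m_f>0$, Lemma~\ref{lem:plant}(c) gives $\norm{x_k-\xs}\le r_k+e^{O(\log^2k)}\sqrt{r_k}$, which proves the second claim. \eop

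\subsection{Convergence analysis: almost all data}
Differentiability at $\ws$ says that the relative linearization error tends to zero, but gives no rate. The next lemma shows that, on the lattices~\eqref{eq:lattice}, these errors are square summable across scales. Its first step is a classical square-function estimate of the kind found in~\cite{ste70,dor85}.

\begin{lemma}\label{lem:lattice}
Let $\Phi:\R^n\to\R^n$ be Lipschitz. For almost every $b\in\R^n$, the following holds at every $\ws$ with $\Phi(\ws)=b$.
\begin{enumerate}
\item[(a)] $\Phi$ is differentiable at $\ws$, with an invertible Jacobian.
\item[(b)] For every $K\ge3$ there are matrices $J_j$ and numbers $\beta_j\ge0$, $j\ge0$, such that $\sum_j\beta_j^2<\infty$, $\norm{J_{j+1}-J_j}\le\beta_j$, and
\begin{equation}\label{eq:lin}
 \norm{\Phi(z)-b-J_j(z-\ws)}\le\beta_j2^{-j}\qquad\text{for all }z\in\LL_j\text{ with }\norm{z-\ws}\le K2^{-j}.
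\end{equation}
\end{enumerate}
\end{lemma}

\textbf{Proof.}~Part (a) follows from the three facts in Sec.~\ref{sec:tools}. We prove (b) in three steps.

\emph{Step 1: second differences.} Let $\mathsf D_j(z)$ be the matrix with columns $2^j(\Phi(z+2^{-j}e_i)-\Phi(z))$. Using the Frobenius norm, set
\[
 \sigma_j(z)^2\doteq\sum_{l=1}^n\norm{\mathsf D_j(z+2^{-j}e_l)-\mathsf D_j(z)}_F^2 .
\]
For a positive integer $R$, let $\Phi_R$ be a compactly supported Lipschitz map that equals $\Phi$ on the ball of radius $R+2$ around the origin. A difference with step $2^{-j}e_i$ has a Fourier multiplier of modulus at most $\min\{2,2^{-j}\norm\xi\}$. Splitting the sum at $2^j=\norm\xi$ shows that
\[
 \sum_{j\ge0}4^j\min\{2,2^{-j}\norm\xi\}^4\le 24\norm\xi^2 .
\]
Plancherel's theorem therefore gives
\begin{equation}\label{eq:square}
 \sum_{j\ge0}\int_{\norm z\le R}\sigma_j(z)^2\,dz\le24n^2\int\norm{\nabla\Phi_R(z)}_F^2\,dz<\infty .
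\end{equation}

\emph{Step 2: restriction to the lattices.} Let $\gamma_{j,R}(b)^2$ be the sum of $\sigma_j(z)^2$ over the points $z\in b+2^{-j}\Z^n$ such that $\norm z\le R$ and $\norm{\Phi(z)-b}\le R2^{-j}$. For each $\nu\in\Z^n$, substitute $z=b+2^{-j}\nu$ in the integral over $b$. This yields
\begin{align*}
 \int_{\R^n}\gamma_{j,R}(b)^2\,db
 &=\int_{\norm z\le R}\sigma_j(z)^2\;\#\big\{\nu\in\Z^n:\norm{2^j(\Phi(z)-z)+\nu}\le R\big\}\,dz\\
 &\le(2R+1)^n\int_{\norm z\le R}\sigma_j(z)^2\,dz .
\end{align*}
By~\eqref{eq:square}, for almost every $b$ we have $\sum_j\gamma_{j,R}(b)^2<\infty$ for all positive integers $R$.

\emph{Step 3: linear models.} Fix such a $b$, a solution $\ws$, and $K\ge3$. Let
\[
 \mathcal N_j\doteq\{z\in\LL_j:\norm{z-\ws}_\infty\le K2^{-j}\}.
\]
Since $\Phi$ is Lipschitz and $\Phi(\ws)=b$, there is a single $R$ such that, for every $j\ge0$, all points of $\mathcal N_j$ occur in the sum defining $\gamma_j\doteq\gamma_{j,R}(b)$. Put $p_j=[\ws]_j$ and $J_j=\mathsf D_j(p_j)$.

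Every point of $\mathcal N_j$ is joined to $p_j$ by a path in $\mathcal N_j$ with $O(1)$ lattice edges. Along each edge, $\mathsf D_j$ changes by at most $\gamma_j$. Hence $\norm{\mathsf D_j(z)-J_j}=O(\gamma_j)$ on $\mathcal N_j$. Summing the increments of $\Phi$ along such paths gives
\begin{equation}\label{eq:path}
 \norm{\Phi(z)-\Phi(\tilde z)-J_j(z-\tilde z)}=O(\gamma_j2^{-j}),\qquad z,\tilde z\in\mathcal N_j .
\end{equation}
The points $p_j$ and $p_j+2^{-j}e_i$ belong to $\mathcal N_{j+1}$, because the lattices are nested and $K\ge3$. So~\eqref{eq:path} at level $j+1$ gives $\norm{J_j-J_{j+1}}=O(\gamma_{j+1})$.

We now telescope along $p_j,p_{j+1},\ldots\to\ws$, applying~\eqref{eq:path} to $p_i,p_{i+1}\in\mathcal N_{i+1}$:
\[
 \norm{b-\Phi(p_j)-J_j(\ws-p_j)}
 =O\Big(\sum_{i\ge j}2^{-i}\sum_{l=j+1}^{i+1}\gamma_l\Big)
 =O\Big(\sum_{l>j}2^{-l}\gamma_l\Big).
\]
Together with~\eqref{eq:path}, this proves both inequalities in (b) for $\beta_j=A\sum_{l\ge j}2^{j-l}\gamma_l$, with $A$ a large constant. This sequence is the convolution of a square-summable sequence with a summable one, so it is square summable. \eop

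We can now prove the main result.

\begin{theorem}\label{th:generic}
Let Assumptions~\ref{as:g}--\ref{as:f} hold, with $m_f=0$ allowed, and let $\mu\in(0,2/L_f]$. There is a null set $\mathcal E\subset\R^{n+m}$ with the following property. For all admissible data $(c,d)\notin\mathcal E$, the map $Y$ has a unique zero $\ws$. Moreover, for every $\omega_0$, the solution $\xs=\prox_{\mu g}(\ws)$ satisfies
\[
 \norm{x_k-\xs}\le\left(\frac{\log^4k}{\sqrt k}\right)^{k}\qquad\text{for all sufficiently large }k .
\]
\end{theorem}

\textbf{Proof.}~The linear map $(c,d)\mapsto b$ is onto $\R^n$. Hence the data for which $b$ is exceptional in Lemma~\ref{lem:lattice} form a null set $\mathcal E$. Fix admissible data outside $\mathcal E$ and a zero $\ws$. Let $J$ be the Jacobian of $Y$ at $\ws$, and set $\Lambda=\norm{J^{-1}}$. Near $\ws$,
\begin{equation}\label{eq:eb}
 \norm{\omega-\ws}\le2\Lambda\norm{Y(\omega)} .
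\end{equation}
We apply Lemma~\ref{lem:lattice}(b) with $K=2\Lambda+\sqrt n+3$.

\emph{Step 1: convergence of the state.} For small $\tau>0$ and any unit vector $v$, Lemma~\ref{lem:plant}(b) and~\eqref{eq:eb} give $\ip{Y(\ws+\tau v)}{v}\ge\tau/(8\Lambda^2)$. By monotonicity along rays, $\norm{Y(\omega)}\ge\tau/(8\Lambda^2)$ whenever $\norm{\omega-\ws}\ge\tau$. So $\ws$ is the only zero. Since $r_k\to0$ by Theorem~\ref{th:all}, the points attaining $r_k$ converge to $\ws$. In particular, $a_t\to\ws$, and for large $k$
\begin{equation}\label{eq:xr}
 \norm{x_k-\xs}\le(2\Lambda+1)r_k .
\end{equation}

\emph{Step 2: every late epoch gains a scale.} For large $t$, \eqref{eq:eb} shows that $z_0$ and the points $z_0+2^{-j_t}e_i$ lie within $K2^{-j_t}$ of $\ws$. Differentiability at $\ws$ then gives $D_t\to J$. So eventually $G_t=D_t^{-1}$ and $\norm{G_t}\le2\Lambda$, and $\norm{z'-\ws}=o(\varrho_t)$. Consequently there is $t_0$ such that, for $t\ge t_0$, these properties hold and
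\begin{equation}\label{eq:incr}
 \varrho_{t+1}\le\varrho_t/2,\qquad j_{t+1}>j_t\ge0 .
\end{equation}

\emph{Step 3: good epochs.} Let $t\ge t_0$. Set $w_t=\ell_tq_t=O(\log^2t)$ and
\[
 \Gamma_t\doteq\sum_{j=j_t}^{j_t+w_t}\beta_j .
\]
By~\eqref{eq:lin}, $\norm{D_t-J_{j_t}}\le2\sqrt n\,\beta_{j_t}$. Hence $\norm{D_t-J_j}\le(2\sqrt n+1)\Gamma_t$ for $j_t\le j\le j_t+w_t$. For such $j$, take $z\in\LL_j$ with $\norm{z-\ws}\le K2^{-j}$. The identity
\[
 z-G_tY(z)-\ws=G_t\Big((D_t-J_j)(z-\ws)-\big(Y(z)-J_j(z-\ws)\big)\Big)
\]
and~\eqref{eq:lin} give
\begin{equation}\label{eq:contract}
 \norm{z-G_tY(z)-\ws}\le A\,\Gamma_t2^{-j},\qquad A\doteq2\Lambda\big((2\sqrt n+1)K+1\big).
\end{equation}
Call epoch $t$ \emph{good} if $A\Gamma_t\le2^{-q_t}$, and \emph{bad} otherwise. In a good epoch, rounding $z-G_tY(z)$ to $\LL_{j+q_t}$ gives a point within $(1+\frac{\sqrt n}{2})2^{-j-q_t}\le K2^{-j-q_t}$ of $\ws$. By induction, the points~\eqref{eq:loop} satisfy $\norm{z_i-\ws}\le K2^{-j_t-iq_t}$ for $i\le\ell_t$. Therefore
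\begin{equation}\label{eq:good}
 \varrho_{t+1}\le\norm{Y(z_{\ell_t})}\le4K\,2^{-w_t}\varrho_t .
\end{equation}
Since $w_t/N_t\to\infty$, only finitely many good epochs call the backup.

\emph{Step 4: bad epochs are rare.} For $t_0\le t\le T$, each sum $\Gamma_t$ has $O(\log^2T)$ terms. By~\eqref{eq:incr}, each $\beta_j$ occurs in $O(\log^2T)$ of these sums. The Cauchy--Schwarz inequality gives
\[
 \sum_{t=t_0}^T\Gamma_t^2=O(\log^4T)\sum_j\beta_j^2=O(\log^4T).
\]
A bad epoch has $A^24^{q_t}\Gamma_t^2>1$, and $\max_{t\le T}4^{q_t}=O(T/\log^6T)$. So there are $O(T/\log^2T)$ bad epochs up to $T$.

\emph{Step 5: the rate.} Let $T$ be the last epoch completed within $k$ evaluations. By~\eqref{eq:param} and Steps 3--4,
\begin{equation}\label{eq:count}
 k=nT\log T+O(T),\qquad\text{hence}\qquad\log T=\log k-\log\log k+O(1).
\end{equation}
The residual never increases, and the bad epochs contribute $O(T)$ to $\sum_{t\le T}w_t$. Thus~\eqref{eq:good} yields
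\begin{align*}
 \log\frac1{r_k}&\ge\log2\sum_{t=2}^Tw_t-O(T)
 \ \ge\ nT\log T\,\Big(\tfrac12\log T-3\log\log T-O(1)\Big)\\
 &\ge k\Big(\tfrac12\log k-\tfrac72\log\log k-O(1)\Big),
\end{align*}
where the last inequality uses~\eqref{eq:count}. The claim follows from~\eqref{eq:xr}. \eop

The proof uses the backup only to ensure $r_k\to0$. Any backup with this property, including the Davis--Yin iteration with $\mu<2/L_f$, gives the same conclusion.

\subsection{Optimality of the rate}
We now consider arbitrary methods, deterministic or randomized, with measurable decision rules. A method knows $g$, $C$, $c$, $d$, $m_f$, and $L_f$. It learns about $f$ through adaptive queries, each returning $f(x)$ and $\nabla f(x)$. Its estimate after $k$ queries is $x_k$. All other operations are free.

\begin{theorem}\label{th:lower}
Let $n>m\ge1$, $0<m_f<L_f$, $\delta\in(0,1)$, $g=0$, and $C=[0~~I_m]$. For every method there is a function $f$ satisfying Assumption~\ref{as:f} with the following property. If $(c,d)$ is uniformly distributed on $[-1,0]^{n+m}$, then with probability at least $1-\delta$
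\[
 \norm{x_k-\xs}\ge\left(\frac{1}{\sqrt k\,\log^6k}\right)^{k}\qquad\text{for all sufficiently large }k .
\]
\end{theorem}

\textbf{Proof.}~We draw $f$ at random, using a stopped martingale in the style of Kahane~\cite{kah69}. By Fubini's theorem, it suffices to prove the probability bound jointly over $f$, the data, and the random seed of the method.

\emph{Step 1: construction.} Define $S$ and $\chi>0$ by $[S-2\chi,S+2\chi]=[1/L_f,1/m_f]$. For $j\ge3$ let
\[
 M_j=4\lceil\sqrt j\log^5j\rceil,\qquad\eta_j=\frac{\eta}{\sqrt j\log j},\qquad h_3=1,\qquad h_{j+1}=\frac{h_j}{M_j},
\]
where $\eta\in(0,\chi]$ is so small that $\sum_j\eta_j^2\le\delta\chi^2$. The only interval of level $3$ is $[0,1)$. Each interval of level $j$ has length $h_j$ and is split into $M_j$ equal intervals of level $j+1$. To every interval $I$ we attach an independent coefficient $\epsilon_I$, uniform on $[-1,1]$.

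Let $\psi$ be the continuous function that vanishes outside $(0,1)$ and has slopes $1,-1,-1,1$ on the four quarters of $[0,1]$. Then $\int\psi=0$, and on $[0,1]$ the value $|\psi|$ is the distance to $\{0,\frac12,1\}$.

Start from $W_3(\theta)=S\theta$ on $\R$. Suppose $W_j$ is affine on each level-$j$ interval $I=[\alpha,\alpha+h_j)$, with slope $S_I$. Call $I$ \emph{active} if $|S_I-S|\le\chi$. On each active interval of level $j$, set
\[
 W_{j+1}(\theta)=W_j(\theta)+\epsilon_I\,\eta_jh_j\,\psi\big((\theta-\alpha)/h_j\big),
\]
and set $W_{j+1}=W_j$ elsewhere. Since $4$ divides $M_j$, the function $W_{j+1}$ is affine on each interval of level $j+1$. All slopes remain in $[1/L_f,1/m_f]$, and $W_j$ converges uniformly to an increasing bijection $W$ with difference quotients in that range.

Let $\varphi$ be the convex conjugate of $\theta\mapsto\int_0^\theta W$, so that $\varphi'=W^{-1}$. Then
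\[
 f(x)=\varphi(e_1^\top x)+\frac{m_f}{2}\sum_{i=2}^n(e_i^\top x)^2
\]
satisfies Assumption~\ref{as:f}. From now on let $\theta=-e_1^\top c$, which is uniform on $[0,1]$. The minimizer satisfies $e_1^\top\xs=W(\theta)$.

The coefficients of an interval $I$ and of its subintervals affect neither the set $W(I)$ nor the values of $W$ outside $I$. Since $\int\psi=0$, they do not affect the primitive of $W$ outside $I$ either. Hence they do not affect the answer to any query whose first coordinate lies outside $W(I)$.

\emph{Step 2: the next level is hard to guess.} Condition on the data and the seed. Let $I_j=[\alpha_j,\alpha_j+h_j)$ be the level-$j$ interval containing $\theta$. Set $U_j=W(\alpha_j)$ and $\vartheta_j=(\alpha_{j+1}-\alpha_j)/h_j$. Every point of $W(I_j)$, including $e_1^\top\xs$, is within $h_j/m_f$ of $U_j$.

Let $\mathcal F_j$ be the $\sigma$-field generated by all coefficients except those of $I_j$ and its subintervals. These fields increase with $j$. The function $W_j$, the value $U_j$, and the activity of $I_j$ are $\mathcal F_j$-measurable. If $I_j$ is active, then
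\[
 U_{j+1}=W_j(\alpha_{j+1})+\epsilon_{I_j}\eta_jh_j\psi(\vartheta_j),
\]
where $\epsilon_{I_j}$ is independent of $\mathcal F_j$. Thus every $\mathcal F_j$-measurable $V$ satisfies
\begin{equation}\label{eq:guess}
 \Pr\Big(I_j\text{ active},\ |V-U_{j+1}|\le\frac{2h_{j+1}}{m_f}\ \Big|\ \mathcal F_j\Big)
 \le\pi_j\doteq\min\Big\{1,\frac{2}{m_fM_j\eta_j|\psi(\vartheta_j)|}\Big\}.
\end{equation}
As functions of $\theta$, the $\vartheta_j$ are independent, and $\vartheta_j$ is uniform on $\{0,1/M_j,\dots,1-1/M_j\}$. So the $\pi_j$ are independent. Since $M_j\eta_j$ has order $\log^4j$, comparison with an integral gives
\begin{equation}\label{eq:pi}
 \E\pi_j=O\Big(\frac{\log\log j}{\log^4j}+\frac1{M_j}\Big)=O(\log^{-3}j).
\end{equation}
Finally, given $\theta$, the slopes $S_{I_j}$ form a martingale with increments bounded by $\eta_j$. By Doob's maximal inequality, the event $\mathcal A$ that all $I_j$ are active has probability at least $1-\sum_j\eta_j^2/\chi^2\ge1-\delta$.

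\emph{Step 3: almost every level costs a query.} Let $T_j$ be the index of the first query whose first coordinate lies in $W(I_j)$, with $T_j=\infty$ if there is none. This sequence is nondecreasing. By Step 1, the answers before query $T_j$ do not depend on the coefficients omitted from $\mathcal F_j$. Hence $T_j$, the query with index $T_j$, and the estimates $x_k$ with $k<T_j$ are $\mathcal F_j$-measurable.

Say that level $j$ is \emph{skipped} if $I_j$ is active and $T_{j+1}=T_j<\infty$. Apply~\eqref{eq:guess} to the first coordinate of query $T_j$, and average over the data and the seed. Level $j$ is then skipped with probability at most $\E\pi_j$. By~\eqref{eq:pi}, the sum of $(\log j)/j$ over the skipped levels has finite expectation. By Kronecker's lemma, almost surely only $o(N/\log N)$ levels below $N$ are skipped.

On $\mathcal A$ we thus have $T_N\ge N-o(N/\log N)$ almost surely. With $N(k)=k+\lceil k/\log k\rceil$, this gives
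\begin{equation}\label{eq:TN}
 T_{N(k)}>k\qquad\text{for all large }k .
\end{equation}

\emph{Step 4: the estimates.} Let $N=N(k)$ and $N'=N+\lceil k/\log k\rceil$. Let $\mathcal B_k$ be the event that $\mathcal A$ occurs, $T_N>k$, and $\norm{x_k-\xs}\le h_{N'}/m_f$. Define $V=e_1^\top x_k$ if $T_N>k$, and $V=0$ otherwise. This variable is $\mathcal F_N$-measurable.

On $\mathcal B_k$, the event in~\eqref{eq:guess} occurs for every $N\le j<N'$, and the $j$th such event is $\mathcal F_{j+1}$-measurable. Conditioning successively and then averaging over the data, we obtain for large $k$
\[
 \Pr(\mathcal B_k)\le\prod_{j=N}^{N'-1}\E\pi_j\le2^{-k/\log k}.
\]
By the Borel--Cantelli lemma and~\eqref{eq:TN}, almost surely on $\mathcal A$ we have $\norm{x_k-\xs}>h_{N'}/m_f$ for all large $k$. Since
\[
 \log(1/h_{N'})\le N'\log M_{N'}=k\big(\tfrac12\log k+5\log\log k+O(1)\big),
\]
the claim follows. \eop

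Solving the bounds of Theorems~\ref{th:generic} and~\ref{th:lower} for $k$ gives the exact leading term of the complexity.

\begin{corollary}
Under Assumptions~\ref{as:g}--\ref{as:f} and for almost all admissible data, the error of the proposed controller stays below $\varepsilon$ after
\[
 (2+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}
\]
steps, as $\varepsilon\to0$. No method has this property with a constant smaller than $2$, even if $f$ is restricted to be strongly convex.
\end{corollary}

\begin{remark}\label{rem:null}
The null set in Theorem~\ref{th:generic} cannot be removed for any deterministic method. This follows from a resisting-oracle argument in the manner of~\cite{ny83}. In the construction above, take $\eta_j=\chi$ and $M_j=M$, a multiple of $8$ larger than $32/(\chi m_f)$. Fix data with $\vartheta_j=1/8$ for all $j$, and set all coefficients other than the $\epsilon_{I_j}$ to zero. List the first coordinates of the queries and estimates, in the order produced, as $V_3,V_4,\dots$.

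Given $V_j$, consider $\epsilon_{I_j}=0$ and a value $\epsilon_{I_j}\in\{-1,1\}$ with $\epsilon_{I_j}(S_{I_j}-S)\le0$. Both choices keep $I_{j+1}$ active. They give values of $U_{j+1}$ that differ by $\chi h_j/8>4h_{j+1}/m_f$, so one of them ensures $|V_j-U_{j+1}|>2h_{j+1}/m_f$. With that choice, later coefficients do not affect the answer at $V_j$, and $|V_j-e_1^\top\xs|>h_{j+1}/m_f$. The resulting instance has $\norm{x_k-\xs}>M^{-2k}/m_f$ for every $k\ge1$.
\end{remark}

\section{Examples}\label{sec:EX}
\subsection{Conic programs}
Let $f=0$ and let $g$ be the indicator of a closed convex cone. Then~\eqref{eq:problem} is a conic program in standard form, and each step uses one projection onto the cone. Strong convexity fails, so~\cite[Theorem~1]{cer26} does not apply. Theorem~\ref{th:generic} gives the rate~\eqref{eq:main} for almost all data that admit a primal--dual solution. The cone need not be semialgebraic, and its projection need not be semismooth.

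\subsection{Lasso with equality constraints}
Let $f$ be convex quadratic and let $g$ be a positive multiple of the $\ell_1$ norm. Then $\Phi$ is piecewise affine with finitely many polyhedral pieces. The boundaries of the pieces have a null image under $\Phi$, so for almost all admissible data $\ws$ is interior to a piece. Unless the controller has already stopped, the points of phase 2 eventually lie in that piece. At that epoch $D_t=J$ and $z'=\ws$. The controller therefore finds the exact minimizer in finitely many steps, as Newton-type methods do on piecewise affine equations, without being told the structure of $g$.

\section{Conclusions}\label{sec:CON}
Regulating the full optimality residual removes the bias of the FL scheme in~\cite{cer26}. Combining identification with quantization then improves exponential convergence to the rate $k^{-(1/2-o(1))k}$, for every convex nonsmooth term and almost all admissible data. The exponent $1/2$ is optimal, and for deterministic methods an exceptional set of data is unavoidable.

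Two questions remain open. The first is whether, with high probability over the data, the superexponential regime can be reached after a number of steps polynomial in the dimension; the constants in our proof of Lemma~\ref{lem:lattice} are exponential in $n$. The second is whether the exponent $1/2$ remains optimal when $f$ is quadratic and only $g$ is unknown.

\begin{thebibliography}{99}
\bibitem{xu22} Y.~Xu, ``First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems,'' arXiv:2010.02282, 2020.
\end{thebibliography}

\end{document}
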